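# Subgaussian regression without assumptions on the design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression when nothing is assumed about the law of the covariates and the response only satisfies $\mathbb E[Y^2|X]\le m^2$. We show that the optimal excess risk at confidence $1-\delta$, with $|\mathcal O|$ outliers chosen by a non-anticipating adversary, is of order $m^2(d+\log(1/\delta)+|\mathcal O|)/N$. The best previous bound carried an extra factor $\log(N/d)$ and came with no efficient algorithm. If the best linear predictor is bounded by $O(m)$, as it is in a well-specified model, and only responses are corrupted, we reach the optimal rate in one pass and $O(Nd^2)$ operations, without knowing $\delta$ or $|\mathcal O|$. In general we reach it in time polynomial in $N$, $d$, $1/\delta$ and $2^{|\mathcal O|}$. Assuming that noisy parities are subexponentially hard to learn, this time cannot be made polynomial in $\log(1/\delta)$ or in $|\mathcal O|$. The main ingredient is a recursive least squares update in which large residuals remove curvature.

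## 1 Introduction

Let $(X,Y)\in\mathbb R^d\times\mathbb R$ be a random pair, let $\ell(g)=\mathbb E(Y-g(X))^2$, and let $f^*$ be a linear function of smallest risk. From $N$ Gaussian observations, least squares has excess risk of order $(d+\log(1/\delta))/N$ with probability $1-\delta$. A central goal of robust statistics is to keep this *subgaussian rate* under weak assumptions, in the presence of outliers, and with a fast algorithm.

Median-of-means tournaments [19] reach the rate for heavy-tailed data, but no efficient implementation is known. The efficient method of [15] pays $d\log(1/\delta)$ in place of $d+\log(1/\delta)$. Polynomial-time subgaussian rates were obtained in [7] by sum-of-squares programming, and by Depersin [10] with a spectral method that also tolerates outliers. Both works need the covariance of $X$ to be known, and the moments of its marginals to be equivalent. The covariance may be unknown in [22], at the price of a sample size that grows with its condition number. Evidence that some such price is unavoidable is given in [2]. Knowledge of the design is the main limitation pointed out in [10].

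We remove all assumptions on the design. This problem was formulated by Mourtada, Vaškevičius and Zhivotovskiy [21]. They showed that $\mathbb E[Y^2|X]\le m^2$ is the natural condition on the response, and that the estimator must be allowed to be non-linear. They also showed that the Forster–Warmuth estimator [12], which is optimal in expectation, can have constant excess risk with constant probability. Their own estimator achieves
$$m^2\,\frac{d\log(N/d)+\log(1/\delta)}{N}$$
by searching a net of exponential size. The logarithm is still present in the recent comparison in [23]. For bounded responses and bounded predictors, an efficient method is given in [14], again with a logarithmic loss. Two questions remain. Is the subgaussian rate achievable for every design? Can it be achieved efficiently?

Our first result is a one-pass algorithm. The contamination models are defined in Setting 1, and running times count arithmetic operations.

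**Theorem 1.** *There are a universal constant $C$ and an algorithm that takes only $m$ and the data as input, reads the data once, and uses $O(Nd^2)$ operations, with the following property. In Setting 1 with response outliers, for every linear function $f$ with $|f(X)|\le B$ almost surely and every $\delta\in(0,1)$, its output satisfies, with probability at least $1-\delta$,*
$$\ell(\hat g)-\ell(f)\le C\,\frac{m^2(d+|\mathcal O|)+(m+B)^2\log(2/\delta)}{N}.$$

If $\mathbb E[Y|X]$ is linear, we can take $f=f^*$ and $B=m$. In general $f^*$ is unbounded. Our second result covers that case, as well as corrupted covariates.

**Theorem 2.** *There is a universal constant $C$ such that the following holds in Setting 1 with general outliers. Given integers $K\ge|\mathcal O|\vee\log(3/\delta)$ and $1\le L\le K$, there is an algorithm running in time $e^{CK/L}\,\mathrm{poly}(N,d)$ whose output satisfies, with probability at least $1-\delta$,*
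$$\ell(\hat g)-\ell(f^*)\le C\,m^2\,\frac{Ld+K}{N}.$$
*In particular, $L=\lceil K/d\rceil$ gives excess risk $O(m^2(d+K)/N)$ in time $e^{O(K\wedge d)}\,\mathrm{poly}(N,d)$.*

Without outliers, the subgaussian rate is thus reached for every design in time $\mathrm{poly}(N,d,1/\delta)$.

Standard noiseless examples show that the rate is optimal when $d+K\le N$. Take $Y=\langle\beta,X\rangle$ with $\beta\in\{\pm m\}^d$. If $X$ equals each basis vector with probability $1/N$, and is zero otherwise, a constant fraction of the signs is never observed. A single atom of mass of order $\log(1/\delta)/N$ is missed with probability more than $2\delta$. The responses on an atom of mass of order $|\mathcal O|/N$ can be erased by the adversary. These examples also show that $m$ cannot be replaced by the noise level.

Our third result shows that a superpolynomial cost in Theorem 2 is necessary, under a hypothesis on learning parities with noise (LPN) stated in Section 4.

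**Theorem 3.** *Assume the LPN hypothesis. Let $N=N(d)\ge d$ be polynomially bounded and efficiently computable, and let $K=N\exp(-(\log d)^{1/4})$. No polynomial-time algorithm outputs a polynomial-time computable $\hat g$ with $\ell(\hat g)-\ell(f^*)\le1/20$ in either of the following senses:*

*(a) with probability $1-e^{-K}$, without outliers, for every law on $\{\pm1\}^d\times\{\pm1\}$;*

*(b) with probability $2/3$, with at most $K$ general outliers, for every such law for which $\mathbb E[Y|X]$ is linear.*

The upper bounds rest on three tools.

- **Removing curvature.** We start from online least squares [4, 13, 24], but an observation with a large residual is *subtracted* from the Gram matrix. This creates a negative term in the regret, which cancels the second-order term in Catoni's inequality [6]. Negative regret terms are used to cancel variances in [14], and are produced by increasing step sizes in [18]. To our knowledge, the matrix update used here is new.
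- **Growing weights.** Giving more weight to recent observations removes the logarithm from the regret, as it does for stochastic gradient descent [17]. We control the resulting leverages with a log-determinant potential, in the spirit of [8], and a reverse martingale, as in [1].
- **Subsampling and aggregation.** A random subsample avoids the outliers and the largest values of $|f^*|$ with probability $e^{-O(K)}$, as in RANSAC [11]. We combine the resulting predictors by the midpoint method [3, 20].

Section 2 presents the assumptions, the recursion and the stochastic lemmas. Section 3 proves Theorems 1 and 2, and gives a dimension-free version with ridge regularisation. Section 4 proves Theorem 3. The lemmas are proved in Section 6.

## 2 Assumptions and preliminary stochastic results

### 2.1 Assumptions

**Setting 1.** The pairs $(X_t,Y_t)_{t\le N}$ are independent copies of $(X,Y)$, and $\mathbb E[Y^2|X]\le m^2$ almost surely for a known $m$. We observe $(\tilde X_t,\tilde Y_t)_{t\le N}$, which agrees with the clean sample outside a random set $\mathcal O$. We consider two models.

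1. *Response outliers.* We have $\tilde X_t=X_t$, and $\tilde Y_t$ is any function of $(X_i,Y_i)_{i\le t}$ and of independent randomness.
2. *General outliers.* Both coordinates may be replaced. We only require that the observed first half of the sample be independent of the clean second half.

No moment of $X$ needs to exist. The second model includes Huber's model and every adversary that acts online. It is weaker than the model of [10] in one respect: the adversary may not look at the second half while corrupting the first.

By scaling, we take $m=1$. We write $\eta(x)=\mathbb E[Y|X=x]$, so that $|\eta|\le1$. The norm of $L_2(P_X)$ is $\|\cdot\|$, and $A^\dagger$ is the pseudo-inverse of $A$. The letter $C$ denotes a universal constant that may change from line to line.

### 2.2 The recursion

Fix
$$M=12,\qquad V=(M+1)^2,\qquad a=2^{-12},$$
so that $4aV\le1/6$ and $aV^2\le8$. We use the first $n=2^J-1$ observations, where $J=\lfloor\log_2(N+1)\rfloor$. For $0\le j<J$, epoch $j$ is $I_j=\{2^j,\dots,2^{j+1}-1\}$. Each $t\in I_j$ has weight $w_t=\omega_j:=2^{j+1-J}\le1$. The total weight is $W=\sum_tw_t\ge2^{J-1}\ge N/4$. Let $\mathrm{clip}(v,\tau)$ be the projection of $v$ on $[-\tau,\tau]$, where $\tau=\infty$ is allowed.

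> **Algorithm 1.** Set $\beta_0=0$ and $G_0=0$. For $t=1,\dots,n$:
>
> 1. Define
> $$h_t(x)=w_t\,x^\top(G_{t-1}+w_txx^\top)^\dagger x,$$
> $$\mathcal A_t=\{x:\ h_t(x)\le\tfrac12,\ |\langle\beta_{t-1},x\rangle|\le M\},\qquad g_t(x)=\langle\beta_{t-1},x\rangle\mathbf 1_{x\in\mathcal A_t}.$$
> 2. Set $h_t=h_t(X_t)$, $z_t=\langle\beta_{t-1},X_t\rangle$ and
> $$\tilde r_t=\mathrm{clip}\big(z_t-\tilde Y_t,\,(2ah_t)^{-1/2}\big)\mathbf 1_{X_t\in\mathcal A_t}.$$
> 3. Update
> $$G_t=G_{t-1}+w_t(1-a\tilde r_t^2)X_tX_t^\top,$$
> $$\beta_t=\beta_{t-1}-w_t\big(8\tilde r_t+z_t-g_t(X_t)\big)G_t^\dagger X_t.$$
>
> Return $\hat g=W^{-1}\sum_tw_tg_t$.

On every input, $|\hat g|\le M$. With rank-one updates of the pseudo-inverse, each step costs $O(d^2)$, and $\hat g(x)$ can be evaluated in $O(Nd^2)$ operations.

The coefficient $1-a\tilde r_t^2$ may be negative, but $G_t$ stays positive semidefinite. To see this, let
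$$\bar G_t=G_{t-1}+w_tX_tX_t^\top,\qquad \tilde\rho_t=2a\tilde r_t^2h_t\in[0,1].$$
If $G_{t-1}\succeq0$, then $h_t\in[0,1]$, and Cauchy–Schwarz gives $w_tX_tX_t^\top\preceq h_t\bar G_t$. Hence
$$\tfrac12\bar G_t\preceq(1-\tilde\rho_t/2)\,\bar G_t\preceq G_t\preceq\bar G_t.\tag{1}$$
By induction, $G_t\succeq0$, and its range is $E_t=\mathrm{span}(X_1,\dots,X_t)$.

### 2.3 Bounds on three stochastic processes

We work here with response outliers. Let $\mathcal F_t$ be generated by the first $t$ clean pairs and the adversary's randomness, and write $\mathbb E_{t-1}=\mathbb E[\,\cdot\,|\mathcal F_{t-1}]$. The functions $h_t(\cdot)$ and $g_t$ are $\mathcal F_{t-1}$-measurable. We will use the following standard fact several times.

**Lemma 1.** *Let $\zeta_t\in[0,1]$ be a finite sequence adapted to some filtration, and let $\bar\zeta_t$ be its conditional mean given the past. For $k>0$, each of the following holds with probability at least $1-e^{-k}$:*
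$$\sum\zeta_t\le2\sum\bar\zeta_t+k,\qquad\sum\bar\zeta_t\le2\sum\zeta_t+2k.$$

Fix $k\ge1$ and a linear function $f$ with $|f(X)|\le B$ almost surely. Set
$$u_t=g_t(X_t)-f(X_t),\qquad\Delta_t=\|g_t-f\|^2,\qquad e_t=\mathbf 1_{X_t\notin\mathcal A_t}.$$

**Lemma 2 (Multiplier process).** *With probability at least $1-2e^{-k}$,*
$$\sum_tw_t\Big(\ell(g_t)-\ell(f)+\frac{\Delta_t}2\Big)\le\frac18\sum_tw_t\big(16\tilde r_tu_t+a\tilde r_t^2u_t^2\big)+8\sum_tw_t(e_t+h_t)+C(k+|\mathcal O|).$$

**Lemma 3 (Quadratic process).** *With probability at least $1-e^{-k}$,*
$$\sum_tw_tu_t^2\le2\sum_tw_t\Delta_t+(M+B)^2k.$$

**Lemma 4 (Leverage process).** *With probability at least $1-2e^{-k}$,*
$$\sum_tw_t(h_t+\tilde\rho_t)\le C(d+k+|\mathcal O|).$$

The dimension enters only through Lemma 4.

## 3 Analysis of the algorithms

### 3.1 The one-pass algorithm

The sum $\sum w_t\tilde r_t^2u_t^2$ in Lemma 2 is heavy-tailed. We do not need it to concentrate, because the recursion cancels it.

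**Lemma 5.** *For every input sequence and every linear function $f$,*
$$\sum_tw_t\big(16\tilde r_tu_t+a\tilde r_t^2u_t^2\big)\le\sum_tw_t\Big(u_t^2-72e_t+144h_t+\frac{64}a\tilde\rho_t\Big).$$

*Proof of Theorem 1.* Lemmas 2, 3 and 4 hold together with probability at least $1-5e^{-k}$. Insert Lemma 5 into Lemma 2. The coefficient of $e_t$ is $-9+8<0$, so
$$\sum_tw_t\Big(\ell(g_t)-\ell(f)+\frac{\Delta_t}2\Big)\le\frac18\sum_tw_tu_t^2+C\sum_tw_t(h_t+\tilde\rho_t)+C(k+|\mathcal O|).$$
By Lemma 3, the first term on the right is at most $\frac14\sum w_t\Delta_t+(M+B)^2k$. Lemma 4 bounds the second. Since $\ell$ is convex and $W\ge N/4$, there is a universal constant $C_0$ such that
$$\mathbb P\Big(\ell(\hat g)-\ell(f)>C_0\,\frac{d+|\mathcal O|+(1+B)^2k}N\Big)\le5e^{-k}.\tag{2}$$
Take $k=\log(5/\delta)$. ∎

### 3.2 Unbounded predictors and corrupted covariates

The zero function has excess risk at most $\|\eta\|^2\le1$. We return it when $N/K$ is below a suitable universal constant, and assume from now on that $N/K$ exceeds this constant. Set
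$$N_0=\lfloor N/(8L)\rfloor,\qquad k=16K/L,\qquad C_1=16C_0+2.$$
For two functions $v,g$, let
$$\phi_{v,g}(x,y)=(y-v(x))^2-(y-g(x))^2+\tfrac1{20}(v(x)-g(x))^2.$$

> **Algorithm 2.**
>
> 1. Form $L$ disjoint groups of $4N_0$ observations from the first half of the sample.
> 2. In each group, draw $\lceil Ke^{C_1k}\rceil$ independent uniform subsets of size $N_0$, and run Algorithm 1 on each. Let $\mathcal D$ be the set of all outputs.
> 3. Form $K'=\lceil32(K+3\log|\mathcal D|)\rceil$ disjoint blocks of size $\lfloor N/(2K')\rfloor$ from the second half. Let $\mathrm{MOM}(v,g)$ be a median of the block averages of $\phi_{v,g}$.
> 4. Among the midpoints $v=(g'+g'')/2$ with $g',g''\in\mathcal D$, return one that minimises $\max_{g\in\mathcal D}\mathrm{MOM}(v,g)$.

Suppose we discard the fraction $p$ of the design on which $|f^*|$ is largest, and let $B$ be the cutoff. On the remaining part, (2) loses a term of order $B^2k/N_0$. On the discarded part, any function bounded by $M$ beats $f^*$ by about $pB^2$ when $B$ is large. For $p$ of order $k/N_0$, the gain pays for the loss. This is the idea behind the next lemma.

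**Lemma 6.** *With probability at least $1-2e^{-K}$, some $g\in\mathcal D$ satisfies $\ell(g)-\ell(f^*)\le C(d+k)/N_0$.*

**Lemma 7.** *With probability at least $1-e^{-K}$, the output of Algorithm 2 satisfies $\ell(\hat g)\le\min_{g\in\mathcal D}\ell(g)+CK'/N$.*

*Proof of Theorem 2.* We have $|\mathcal D|\le2K^2e^{16C_1K/L}$, which gives the running time and $K'\le CK$. Moreover $(d+k)/N_0\le C(Ld+K)/N$. Lemmas 6 and 7 give the risk bound with probability at least $1-3e^{-K}\ge1-\delta$. ∎

### 3.3 Ridge regularisation

Depersin [10] asks whether procedures of this kind can be regularised. Ours can. Let $\lambda>0$. Just before the first step $t$ of epoch $j$, replace $(G_{t-1},\beta_{t-1})$ by $(G',\,G'^{-1}G_{t-1}\beta_{t-1})$, where $G'=G_{t-1}+\omega_j\lambda NI$. Here $N$ is the size of the sample given to Algorithm 1.

**Proposition 1.** *Suppose that $\Sigma=\mathbb EXX^\top$ exists, and let $d_\lambda=\mathrm{Tr}\,\Sigma(\Sigma+\lambda I)^{-1}$. For the modified algorithms, the risk bounds of Theorems 1 and 2 hold against $f=\langle\beta,\cdot\rangle$ with $d$ replaced by $d_\lambda$ and with an additional term $C\lambda|\beta|^2$. In Theorem 2, $\beta$ can be any fixed vector.*

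The algorithms do not use $\Sigma$ or $d_\lambda$.

## 4 Is the cost of Theorem 2 necessary?

An LPN sample with secret $S\subset\{1,\dots,q\}$ is a pair $(\xi,Y)$. The vector $\xi$ is uniform on $\{\pm1\}^q$, and $Y$ equals $\chi_S(\xi)=\prod_{i\in S}\xi_i$ with probability $3/4$ and $-\chi_S(\xi)$ otherwise.

**LPN hypothesis.** *No randomised algorithm running in time $\exp(O(q^{2/3}))$ distinguishes, with constant advantage, LPN samples with a uniform secret from samples with independent uniform labels.*

The best known algorithms take time $\exp(O(q/\log q))$ [5]. Reductions from noisy parities to agnostic learning go back to [16], and the interpolation below follows Daniely [9]. We add a change of measure, which turns outliers into a rare event of an i.i.d. sample.

*Proof of Theorem 3.* Let $D=\lfloor q^{3/5}\rfloor$ and $X=(\chi_T(\xi))_{|T|\le D}$. The dimension satisfies $\log d\le D\log(q+1)$, so $\mathrm{poly}(d)\le\exp(O(q^{2/3}))$. Fix $S$, and let $P_0$ be the law of $(X,Y)$. Then $\eta=\chi_S/2$.

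Put $\sigma=\sum_{i\in S}\xi_i$ and $\mathcal T=\{|\sigma|>D\}$. Hoeffding's inequality gives
$$\varepsilon:=P_0(\mathcal T)\le2e^{-D^2/(2q)}.$$
Since $\log(N/K)=(\log d)^{1/4}=o(q^{1/5})$, we have
$$N\varepsilon D\log q=o(K).\tag{3}$$

The parity $\chi_S$ is a function of $\sigma$. Outside $\mathcal T$, the variable $\sigma$ takes at most $D+1$ values, spaced by $2$. Lagrange interpolation gives a polynomial $\pi$ of degree at most $D$ with $\pi(\sigma)=\chi_S$ outside $\mathcal T$, and $|\pi(\sigma)|\le(D+1)q^D$ everywhere. The function $f=\pi(\sigma)/2$ is linear in $X$ and equals $\eta$ outside $\mathcal T$.

*Case (a).* Let $P$ have density proportional to $\mathbf 1_{\mathcal T^c}+q^{-4D}\mathbf 1_{\mathcal T}$ with respect to $P_0$. Its regression function is still $\eta$, and $\mathbb E_P(f-\eta)^2=o(1)$. The density is at least $1$ outside $\mathcal T$ and at least $q^{-4D}$ on $\mathcal T$. Therefore
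$$\mathrm{KL}(P_0\|P)\le4\varepsilon D\log q.$$
Let $F$ be the event that the output has excess $P$-risk above $1/20$. If $P^{\otimes N}(F)\le e^{-K}$, the data processing inequality and (3) give
$$P_0^{\otimes N}(F)\le\frac{N\,\mathrm{KL}(P_0\|P)+\log2}K=o(1).$$

*Case (b).* Let $P=P_0(\cdot\,|\mathcal T^c)$, under which $\eta=f$ is linear. The adversary replaces each observation, independently with probability $\varepsilon$, by a draw from $P_0(\cdot\,|\mathcal T)$, as long as its budget $K$ allows. By (3) and Markov's inequality, the observed sample is within $o(1)$ of $P_0^{\otimes N}$ in total variation.

In both cases, running the algorithm on LPN samples gives $\mathbb E_P(\hat g-\eta)^2\le1/20+o(1)$ with probability at least $2/3-o(1)$. Wherever $\mathrm{sign}(\hat g)\ne\chi_S$, we have $|\hat g-\eta|\ge1/2$. Since $P_0\le P$ outside $\mathcal T$, it follows that
$$P_0(\mathrm{sign}(\hat g)\ne\chi_S)\le1/5+o(1).$$
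Thus $\mathbb E_{P_0}[Y\,\mathrm{sign}(\hat g(X))]\ge1/4$ for large $q$. With uniform labels, this expectation is zero. Estimating it on $q$ fresh samples contradicts the hypothesis. ∎

## 5 Conclusion

Under a bound on $\mathbb E[Y^2|X]$, the subgaussian rate needs no knowledge of the covariance, no moment equivalence and no bound on the covariates. In a well-specified model, one pass achieves it at every confidence level and for any number of corrupted responses. Misspecification and corrupted covariates leave the optimal rate unchanged, but each makes it computationally harder to reach.

The results have three limitations. First, the bounds scale with a known $m$ rather than with the noise level, and the predictor is not linear. Scaling with $m$ and non-linearity are unavoidable for arbitrary designs, but they mean that we do not settle the exact setting of [10] with unknown covariance. Second, our adversaries are not fully adaptive. Third, there is a gap between Theorems 2 and 3. The optimal rate is reached in polynomial time for $K=O(\log N)$, while hardness is proved for $K=N^{1-o(1)}$.

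## 6 Proofs

### 6.1 Stochastic proofs

*Proof of Lemma 1.* On $[0,1]$ we have $e^\zeta\le1+2\zeta$ and $e^{-\zeta}\le1-\zeta/2$. Hence $\exp\sum(\zeta_t-2\bar\zeta_t)$ and $\exp\sum(\bar\zeta_t/2-\zeta_t)$ have expectation at most $1$. Apply Markov's inequality. ∎

In the next proofs, $r_t$ is defined like $\tilde r_t$, with $Y_t$ in place of $\tilde Y_t$ and with the same $z_t$, $h_t$ and $\mathcal A_t$. Thus $r_t=\tilde r_t$ for $t\notin\mathcal O$. Since $|z_t|\le M$ when $X_t\in\mathcal A_t$,
$$\mathbb E[r_t^2\,|\,\mathcal F_{t-1},X_t]\le V.\tag{4}$$

*Proof of Lemma 2.* We first bound the bias
$$b_t=\mathbb E[r_t\,|\,\mathcal F_{t-1},X_t]-(g_t-\eta)(X_t).$$
If $X_t\notin\mathcal A_t$, then $|b_t|=|\eta(X_t)|\le1$. Otherwise, the inequality $(|v|-\tau)_+\le v^2/(4\tau)$ with $\tau=(2ah_t)^{-1/2}$ gives $b_t^2\le aV^2h_t/8\le h_t$. In both cases $b_t^2\le e_t+h_t$. Now
$$\ell(g_t)-\ell(f)+\Delta_t=2\,\mathbb E_{t-1}[(g_t-\eta)(X_t)u_t]=2\,\mathbb E_{t-1}[r_tu_t]-2\,\mathbb E_{t-1}[b_tu_t].$$
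Using $-2bu\le u^2/4+4b^2$, we get
$$\ell(g_t)-\ell(f)+\tfrac34\Delta_t\le2\,\mathbb E_{t-1}[r_tu_t]+4\,\mathbb E_{t-1}[e_t+h_t].\tag{5}$$

Let $\psi(v)=-\log(1-v+v^2/2)$, which is at most $\log2$. We also have $\psi(v)\le v+v^2/2$. For $v\ge0$ this follows from $e^{-v}\le1-v+v^2/2$, and for $v<0$ from $\log(1+|v|)\ge|v|-v^2/2$. Since $\tilde v+\tilde v^2/2\ge-1/2$, all real $v,\tilde v$ satisfy
$$\psi(v)\le\tilde v+\tilde v^2/2+\tfrac32\mathbf 1_{v\ne\tilde v}.\tag{6}$$

Take $v_t=aw_tr_tu_t/8$ and $\tilde v_t=aw_t\tilde r_tu_t/8$. By the definition of $\psi$,
$$\mathbb E_{t-1}e^{-\psi(v_t)}\le\exp\big(-\mathbb E_{t-1}[v_t-v_t^2/2]\big).$$
Markov's inequality and (6) show that, with probability at least $1-e^{-k}$,
$$\sum_t\mathbb E_{t-1}[v_t-v_t^2/2]\le\sum_t\psi(v_t)+k\le\sum_t(\tilde v_t+\tilde v_t^2/2)+\tfrac32|\mathcal O|+k.$$
Multiply by $16/a$, and use (4) and $w_t^2\le w_t$. This gives
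$$2\sum_tw_t\mathbb E_{t-1}[r_tu_t]\le\frac18\sum_tw_t\big(16\tilde r_tu_t+a\tilde r_t^2u_t^2\big)+\frac{aV}8\sum_tw_t\Delta_t+C(k+|\mathcal O|).$$
By Lemma 1 applied to $w_t(e_t+h_t)/2$, with probability at least $1-e^{-k}$,
$$\sum_tw_t\mathbb E_{t-1}[e_t+h_t]\le2\sum_tw_t(e_t+h_t)+4k.$$
Sum (5) with weights $w_t$, insert the last two bounds, and use $aV/8\le1/4$. ∎

*Proof of Lemma 3.* Apply Lemma 1 to $w_tu_t^2/(M+B)^2$. ∎

*Proof of Lemma 4.* Set
$$H_j=\sum_{t\in I_j}h_t,\qquad R_j=\sum_{t\in I_j}\tilde\rho_t,\qquad k_j=k+J-j.$$
Then $\sum_je^{-k_j}\le e^{-k}$, $\sum_j\omega_j\le2$, and $\bar k:=\sum_j\omega_jk_j\le2k+4$.

*Step 1: the removed curvature.* The variable $\rho_t=2ar_t^2h_t$ lies in $[0,1]$. By (4), its mean given $(\mathcal F_{t-1},X_t)$ is at most $2aVh_t\le h_t/12$. Also $\tilde\rho_t\le\rho_t+\mathbf 1_{t\in\mathcal O}$. By Lemma 1, with probability at least $1-e^{-k}$, for every $j$,
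$$R_j\le H_j/6+k_j+|\mathcal O\cap I_j|.\tag{7}$$

*Step 2: comparison with an ordinary Gram matrix.* Fix $j\ge1$, and let $s=2^{j-1}-1$ be the last time before epoch $j-1$. For $t\ge s$, define
$$A_t=G_s+\sum_{s<i\le t}w_iX_iX_i^\top,\qquad\Phi_t=\log\det A_t-\log\det G_t.$$
The determinants are taken on the common range $E_t$. We have $\Phi_s=0$. For $t>s$ we have $A_t\succeq\bar G_t\succeq G_t$, so $\Phi_t\ge0$ and
$$l_t:=w_tX_t^\top A_t^\dagger X_t\le h_t.$$
We claim that
$$\Phi_t-\Phi_{t-1}\le l_t-h_t+\tilde\rho_t.\tag{8}$$
The determinant lemma gives $\det G_t=(1-\tilde\rho_t/2)\det\bar G_t$, and $-\log(1-\tilde\rho_t/2)\le\tilde\rho_t$. There are two cases.

- If $X_t\in E_{t-1}$, then $\det A_{t-1}=(1-l_t)\det A_t$ and $\det G_{t-1}=(1-h_t)\det\bar G_t$. The claim follows from $\log\frac{1-h_t}{1-l_t}\le l_t-h_t$.
- If $X_t\notin E_{t-1}$, then $l_t=h_t=1$. Both $\det A_t/\det A_{t-1}$ and $\det\bar G_t/\det G_{t-1}$ equal $w_t\,\mathrm{dist}(X_t,E_{t-1})^2$, and the claim follows again.

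Sum (8) over $I_{j-1}\cup I_j$. Since $\Phi_t\ge0$ and $h_t\ge l_t$, we obtain
$$H_j\le\sum_{t\in I_j}l_t+R_{j-1}+R_j.\tag{9}$$

*Step 3: the ordinary leverages.* Let
$$S_t=\sum_{s<i\le t}X_iX_i^\top,\qquad\kappa_t=X_t^\top S_t^\dagger X_t\in[0,1].$$
For $t\in I_j$ we have $A_t\succeq w_tS_t/2$. As $X_t$ lies in the range of $S_t$, this gives $l_t\le2\kappa_t$.

Let $\mathcal H_t$ be generated by the multiset $\{X_{s+1},\dots,X_t\}$ and by $X_{t+1},\dots,X_n$. These $\sigma$-fields increase as $t$ decreases, and $\kappa_t$ is $\mathcal H_{t-1}$-measurable. By exchangeability, for $t\in I_j$,
$$\mathbb E[\kappa_t\,|\,\mathcal H_t]=\frac{\mathrm{Tr}(S_tS_t^\dagger)}{t-s}\le\frac d{2^{j-1}}.$$
Apply Lemma 1 in reverse time. With probability at least $1-e^{-k}$, for every $j\ge1$,
$$\sum_{t\in I_j}l_t\le8d+2k_j.\tag{10}$$

*Step 4: summing over epochs.* Let $H=\sum_j\omega_jH_j$ and $R=\sum_j\omega_jR_j$. Using $H_0\le1$ and $\omega_j=2\omega_{j-1}$, inequalities (7), (9) and (10) give
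$$H\le16d+2\bar k+3R,\qquad R\le H/6+\bar k+|\mathcal O|.$$
Hence $H\le32d+10\bar k+6|\mathcal O|$, and $H+R\le C(d+k+|\mathcal O|)$. ∎

### 6.2 Algorithmic proofs

*Proof of Lemma 5.* Write $u_i(\beta)=g_i(X_i)-\langle\beta,X_i\rangle$ and
$$Q_t(\beta)=\sum_{i\le t}w_i\Big[(1-a\tilde r_i^2)u_i(\beta)^2-16\tilde r_iu_i(\beta)\Big].$$
We show by induction that
$$Q_t(\beta)=\mu_t+(\beta-\beta_t)^\top G_t(\beta-\beta_t)$$
for some real $\mu_t$, with $\mu_0=0$. Let $v=\beta-\beta_{t-1}$ and $c_t=8\tilde r_t+z_t-g_t(X_t)$. Whether $e_t$ is $0$ or $1$, the induction hypothesis gives
$$Q_t(\beta)=\mu_{t-1}+w_te_tz_t^2+2w_tc_t\langle v,X_t\rangle+v^\top G_tv.$$
Since $X_t$ lies in the range of $G_t$, we can complete the square. The resulting centre is $\beta_t$, and
$$\mu_t-\mu_{t-1}=w_te_tz_t^2-w_t^2c_t^2X_t^\top G_t^\dagger X_t.$$

If $e_t=0$, then $c_t=8\tilde r_t$, and (1) gives
$$\mu_t-\mu_{t-1}\ge-128w_t\tilde r_t^2h_t=-64w_t\tilde\rho_t/a.$$

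If $e_t=1$, then $c_t=z_t$ and $G_t=\bar G_t$, so
$$\mu_t-\mu_{t-1}=w_t(1-h_t)z_t^2\ge w_t(72-144h_t).$$
Indeed, either $h_t>1/2$ and the right side is negative, or $h_t\le1/2$ and $z_t^2>144$.

Sum these bounds, and use $Q_n(\beta)\ge\mu_n$ for the vector $\beta$ that represents $f$. ∎

*Proof of Lemma 6.* Let $p=2C_0k/N_0$. Since $N/K$ is large, $p\le1/2$ and $C_1k\le2N_0$.

*Step 1: trimming.* Attach an independent uniform variable to each observation to break ties. There are then a number $B\ge0$ and an event $\mathcal B$ of probability $p$, determined by $X$ and this variable, such that $|f^*(X)|\ge B$ on $\mathcal B$ and $|f^*(X)|\le B$ outside $\mathcal B$.

Let $P'$ be the law of $(X,Y)$ given $\mathcal B^c$, and let $\ell'$ be the corresponding risk. The conditional law of $Y$ given $X$ is unchanged. By (2), Algorithm 1 run on $N_0$ independent draws from $P'$ returns, with probability at least $1-5e^{-k}$, a function $g$ with
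$$\ell'(g)-\ell'(f^*)\le C_0d/N_0+p(1+B)^2/2.\tag{11}$$
On $\mathcal B$, since $|g|\le M$, we have $(g-\eta)^2-(f^*-\eta)^2\le V-(B-1)_+^2$. Moreover $(1+B)^2/2\le4+(B-1)_+^2$. Thus (11) implies
$$\ell(g)-\ell(f^*)\le C_0d/N_0+p(V+4)\le C(d+k)/N_0.$$
It suffices to show that some element of $\mathcal D$ satisfies (11).

*Step 2: regular groups.* In a given group, let $U$ be the set of indices whose clean observation falls in $\mathcal B$. By Lemma 1,
$$|U|\le8pN_0+k=(16C_0+1)k$$
with probability at least $1-e^{-k}$. Given $U$, the other clean observations are independent with law $P'$.

Among the subsets of size $N_0$ that avoid $U$, call a subset *bad* if Algorithm 1, run on its clean observations, violates (11). By Markov's inequality, the proportion of bad subsets is at most $e^{-k/2}$ with probability at least $1-5e^{-k/2}$. Call the group *regular* if this bound and the bound on $|U|$ both hold.

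Regularity does not depend on the corruptions, so these events are independent across groups. The probability that at least $L/2$ groups are irregular is at most
$$2^L(6e^{-k/2})^{L/2}\le5^Le^{-4K}\le e^{-K}.$$
Fewer than $L/2$ groups contain more than $2K/L=k/8$ outliers. So, with probability at least $1-e^{-K}$, some regular group contains at most $k/8$ outliers.

*Step 3: drawing a good subset.* Fix such a group, and condition on the clean and observed data. Given that a uniform subset of size $N_0$ avoids at most $2N_0$ specified indices, it avoids one more with probability at least $1/2$. Hence it avoids $U$, avoids the outliers and is not bad with probability at least
$$2^{-|U|}\big(2^{-k/8}-e^{-k/2}\big)\ge e^{-C_1k},$$
where we used $k\ge16$. All the draws in this group fail with probability at most $e^{-K}$. ∎

*Proof of Lemma 7.* Condition on $\mathcal D$, which is independent of the clean second half.

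We first find a midpoint $v^*$ such that
$$\ell(v^*)-\ell(g)+\tfrac1{10}\|v^*-g\|^2\le0\qquad\text{for all }g\in\mathcal D.\tag{12}$$
Let $g_0$ minimise $\ell$ on $\mathcal D$, and put $\alpha(g)=\ell(g)-\ell(g_0)$ and $\gamma(g)=\|g-g_0\|^2$. Let $g_1$ maximise $\gamma/5-\alpha$ on $\mathcal D$, and take $v^*=(g_0+g_1)/2$. Then
$$\ell(v^*)=\ell(g_0)+\frac{\alpha(g_1)}2-\frac{\gamma(g_1)}4,\qquad\|v^*-g\|^2\le\frac{\gamma(g_1)}2+2\gamma(g).$$
The left side of (12) is therefore at most
$$\frac{\alpha(g_1)}2-\frac{\gamma(g_1)}5+\frac{\gamma(g)}5-\alpha(g)\le-\frac{\alpha(g_1)}2\le0.$$

Next, for a midpoint $v$ and $g\in\mathcal D$,
$$\phi_{v,g}=(v-g)\big(v+g-2y+(v-g)/20\big),$$
so $\mathbb E\phi_{v,g}^2\le C\|v-g\|^2$. Let $\theta=C\sqrt{K'/N}$ with $C$ large enough. By Chebyshev's inequality, a clean block average is within $\theta\|v-g\|$ of $\mathbb E\phi_{v,g}$ with probability at least $7/8$.

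By Hoeffding's inequality and a union bound, with probability at least $1-|\mathcal D|^3e^{-K'/32}\ge1-e^{-K}$, this holds on at least $3K'/4$ blocks for every pair $(v,g)$. The outliers affect at most $K\le K'/32$ blocks, so the median obeys the same bound. Since $\theta\|v-g\|\le\|v-g\|^2/20+5\theta^2$,
$$\ell(v)-\ell(g)-5\theta^2\le\mathrm{MOM}(v,g)\le\ell(v)-\ell(g)+\tfrac1{10}\|v-g\|^2+5\theta^2.$$
By (12), $\max_g\mathrm{MOM}(v^*,g)\le5\theta^2$. The same then holds for $\hat g$, and so $\ell(\hat g)-\ell(g)\le10\theta^2$ for every $g\in\mathcal D$. ∎

*Proof of Proposition 1.* Lemmas 2, 3 and 7 are unchanged.

In Lemma 5, the modification adds $\omega_j\lambda N|\beta|^2$ to $Q$ at the start of epoch $j$, and moves the iterate to the new minimiser. This cannot decrease $\min Q$. The lemma therefore holds with an extra term $2\lambda N|\beta|^2$ on the right.

In Lemma 4, add the same multiples of $I$ to $A_t$, and take determinants on $\mathbb R^d$. These additions do not increase $\Phi$, because $\log\det(A+cI)-\log\det(G+cI)$ is non-increasing in $c$ when $A\succeq G$. In Step 3 we may then take $\kappa_t=X_t^\top(S_t+\lambda NI)^{-1}X_t$. The lemma follows with $d$ replaced by
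$$\hat d=\mathrm{Tr}\,\hat S(\hat S+\lambda NI)^{-1},\qquad\hat S=\sum_{t\le n}X_tX_t^\top.$$

Let $E$ be spanned by the eigenvectors of $\Sigma$ whose eigenvalues $\sigma_i$ exceed $\lambda$. Let $F$ be spanned by $E$ and by the $X_t$ with $\mathrm{dist}(X_t,E)^2>\lambda N$. The eigenvalues of $\hat S$ beyond the $\dim F$ largest sum to at most $\sum_t\mathrm{dist}(X_t,F)^2$. Hence
$$\hat d\le\dim E+\sum_t\min\Big(1,\frac{\mathrm{dist}(X_t,E)^2}{\lambda N}\Big).$$
By Lemma 1, with probability at least $1-e^{-k}$,
$$\hat d\le2\sum_i\min(1,\sigma_i/\lambda)+k\le4d_\lambda+k.$$
This proves (2) with $d_\lambda$ in place of $d$, an extra term $C\lambda|\beta|^2$, and a larger constant $C_0$.

Finally, Lemma 6 does not use the optimality of $f^*$. The second moment matrix of $X$ under $P'$ is at most $2\Sigma$, so its effective dimension is at most $2d_\lambda$. The proof therefore applies to any fixed $\beta$. ∎

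## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.

[2] D. Adil, J. Błasiok, H. Chen, D. N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042, 2026.

[3] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. NIPS, 2007.

[4] K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.

[5] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 2003.

[6] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

[7] Y. Cherapanamjeri, S. Hopkins, T. Kathuria, P. Raghavendra, N. Tripuraneni. Algorithms for heavy-tailed statistics: regression, covariance estimation, and beyond. STOC, 2020.

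[8] M. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX, 2016.

[9] A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC, 2016.

[10] J. Depersin. A spectral algorithm for robust regression with subgaussian rates. arXiv:2007.06072, 2020.

[11] M. Fischler, R. Bolles. Random sample consensus. *Comm. ACM*, 1981.

[12] J. Forster, M. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. System Sci.*, 2002.

[13] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[14] D. van der Hoeven, N. Zhivotovskiy, N. Cesa-Bianchi. High-probability risk bounds via sequential predictors. arXiv preprint, 2023.

[15] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

[16] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.

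[17] S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv preprint, 2012.

[18] C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS, 2020.

[19] G. Lugosi, S. Mendelson. Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.*, 2020.

[20] S. Mendelson. An unrestricted learning procedure. *J. ACM*, 2019.

[21] J. Mourtada, T. Vaškevičius, N. Zhivotovskiy. Distribution-free robust linear regression. *Math. Stat. Learn.*, 2021.

[22] R. I. Oliveira, Z. F. Rico, P. Thompson. A spectral least-squares-type method for heavy-tailed corrupted regression with unknown covariance & heterogeneous noise. arXiv:2209.02856, 2022.

[23] A. Tajdini, J. C. H. Lee, J. Scarlett, K. Jamieson. Optimal linear regression without a variance. arXiv:2611.27983, 2026.

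[24] V. Vovk. Competitive on-line statistics. *Int. Stat. Rev.*, 2001.
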